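\documentclass[envcountsame]{llncs}
\usepackage{times,amssymb,amsmath}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\conv}{\operatorname{conv}}
\renewenvironment{proof}[1][]{\begin{trivlist}
\item[\hspace{\labelsep}{\bf Proof#1:}]}{\qed\end{trivlist}}

\begin{document}
\pagestyle{plain}
\title{Robust Helly for More Than One Piercing:\\ How Large Must a Witness Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Helly's theorem has no analogue for piercing by $k\geq2$ points. Motivated by cluster
testing, Chakraborty, Pratap, Roy and Saraf asked for a fractional substitute. Suppose that
an $\alpha$ fraction of the $h$-member subfamilies of a finite family of convex sets in
$\real^d$ are $k$-pierceable. For all $k\geq2$, $d\geq3$ and $h\geq2kd$, we show that the
fraction of the family which $k$ points are guaranteed to pierce is
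$(\alpha(d/h)^{kd})^{\Theta(1/h)}$. The guarantee comes from a standard sampling argument;
our contribution is the matching examples. For such $k,d$ and small $\epsilon$, they give
families that are $\epsilon$-far from $k$-pierceable, but whose smallest subfamily that is not
$k$-pierceable has $\Omega(\frac{kd}{\epsilon}\ln\frac k\epsilon)$ members. In the plane the
factor $\ln\frac1\epsilon$ is still necessary for $k\geq3$, whereas $O(1/\epsilon)$ members
suffice for $k=2$. Finally, when $d$ exceeds a constant multiple of $\ln k$, we obtain such
examples from translates of one symmetric convex body. In this range, and for small $\epsilon$,
this determines the one-sided query complexity of cluster testing for the worst body.
\end{abstract}

\section{Introduction}
A family of convex sets is \emph{$k$-pierceable} if some $k$ points meet all its members. It is
\emph{$\epsilon$-far} from being so if any $k$ points miss at least an $\epsilon$ fraction of
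them. Call a subfamily that is not $k$-pierceable a \emph{witness}. There are two natural
questions about an $\epsilon$-far family in $\real^d$:
\begin{itemize}
\item how small a witness must it contain?
\item how large must a random subfamily be before it is likely to be a witness?
\end{itemize}
For $k=1$ the answers are very different. Helly's theorem gives a witness of size at most $d+1$,
while a random sample may need more than $\Omega(1/\epsilon)$ members. We show that for $k\geq2$,
$d\geq3$ and small $\epsilon$, the two worst-case answers agree up to an absolute constant factor.

Both questions concern one function. Consider the families of $n\geq h$ convex sets in $\real^d$
in which at least $\alpha\binom nh$ subfamilies of size $h$ are $k$-pierceable. Let
$\beta_{k,d}(h,\alpha)$ be the largest $\beta$ such that every such family has $k$ points piercing
at least $\beta n$ members, and put $\beta_{k,d}(h)=\beta_{k,d}(h,1)$. The fractional Helly theorem
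of Kalai~\cite{Kal} and Eckhoff~\cite{Eck} says that
$\beta_{1,d}(d+1,\alpha)=1-(1-\alpha)^{1/(d+1)}$.

Chakraborty, Pratap, Roy and Saraf~\cite{CPRS} turned this theorem into a tester for one cluster.
To handle $k$ clusters, they conjectured a fractional Helly theorem with $h=k(d+1)$ in which
$\beta\to1$ as $\alpha\to1$. That cannot hold as stated. An example of Kahn, reported in the same
paper, already gives $\beta_{2,2}(h)\leq1-\Omega(1/h)$ for every $h$. So $h$ has to grow if
$\beta$ is to approach $1$, and the problem is to find the rate.

\begin{theorem}\label{thm:main}
For all $k\geq2$, $d\geq3$, $h\geq2kd$ and $0<\alpha\leq1$,
\[
\ln\frac1{\beta_{k,d}(h,\alpha)}=\Theta\left(\frac{kd\ln(h/d)+\ln(1/\alpha)}{h}\right),
\]
where the implied constants are absolute.
\end{theorem}

In particular, at the conjectured size we have
$\beta_{k,d}(k(d+1))\leq\beta_{k,d}(2kd)\leq k^{-c}$ for $d\geq3$, with an absolute $c>0$.

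Next, fix $k$ and $d$. If $k=1$ or $d=1$, an exact Helly-type theorem holds, so $\beta_{k,d}(h)=1$ for
large $h$. We settle all the other cases. Kahn's example turns out to have the optimal order for two
points in the plane, and in no other case.

\begin{theorem}\label{thm:fixed}
Fix $k\geq2$ and $d\geq2$. As $h\to\infty$, with constants depending on $k$ and $d$,
\[
1-\beta_{k,d}(h)=\begin{cases}\Theta(1/h)&\text{if }k=d=2,\\
\Theta((\ln h)/h)&\text{otherwise.}\end{cases}
\]
\end{theorem}

\noindent\textbf{Connection to Clustering:}
A finite point set is \emph{$(k,A)$-clusterable} if $k$ translates of the convex body $A$ cover it.
The unconditional tester of~\cite{CPRS} for $k>1$ requires $\epsilon$ close to $1$. Sampling
$O(\frac{kd}\epsilon\ln\frac k\epsilon)$ points works for all $\epsilon$, all $k\geq2$ and all $A$
(see Section~\ref{sec:prelim}). In high dimension this cannot be improved with one-sided error,
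even for symmetric bodies, and even if the tester is told which points to read.

\begin{theorem}\label{thm:body}
There are absolute constants $c_0,\epsilon_0>0$ and symmetric convex bodies $A_d\subset\real^d$
such that the following holds whenever $k\geq2$ and $d\geq c_0\ln k$.
\begin{itemize}
\item Theorem~\ref{thm:main} remains true if only families of translates of $A_d$ are allowed.
\item For $0<\epsilon\leq\epsilon_0$ there are arbitrarily large point sets that are $\epsilon$-far from
$(k,A_d)$-clusterable, and in which every subset that is not clusterable has
$\Omega(\frac{kd}\epsilon\ln\frac k\epsilon)$ points. Hence the one-sided query complexity of
$(k,A_d)$-cluster testing is $\Theta(\frac{kd}\epsilon\ln\frac k\epsilon)$.
\end{itemize}
\end{theorem}

\subsection{Other related work}
Danzer and Gr\"unbaum~\cite{DG} determined when boxes satisfy an exact Helly-type theorem for
$k$-piercing. Alon \textit{et al.}~\cite{ADPR} tested clustering by $k$ Euclidean balls with
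$\tilde O(kd/\epsilon)$ samples. Czumaj and Sohler~\cite{CS} obtained such testers by counting small
defining sets, as in sample compression~\cite{LW}. Lemma~\ref{lem:sample} is this known argument.
Epstein and Silwal~\cite{ES} gave $O(d/\epsilon)$ samples for one ball.

Blais \textit{et al.}~\cite{BFH} proved a lower bound of $\Omega(kd/\log(kd))$ for $k\leq2^{d/6}$
Euclidean balls and constant $\epsilon$. Chen \textit{et al.}~\cite{CFHPS} recently proved the tight bound
$\Theta(d/\epsilon)$ for the related problem of testing halfspaces. Unlike ours, these lower bounds
apply to two-sided testers. They concern random samples, and the factor $1/\epsilon$ is obtained by adding
dummy mass to a hard instance. This does not enlarge the smallest witness, so we cannot use it.

A witness is an $\epsilon$-net for the ranges ``members missed by $k$ given points''. Our examples
are thus related to the lower bounds for $\epsilon$-nets of Koml\'os \textit{et al.}~\cite{KPW} and
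Pach and Tardos~\cite{PT}. The additional difficulty here is that \emph{every} range must be large.

The closest constructions to those of Section~\ref{sec:many} come from the $(p,q)$-problem. Building on
Balogh and Solymosi~\cite{BS}, Keller and Smorodinsky~\cite{KS} found families of lines with piercing
number $p^{1+\Omega(1/q)}$ in which any $p$ lines include $q$ concurrent ones, for
$3\leq q\leq c(\log p/\log\log p)^{1/3}$. Keller~\cite{Kel} has stronger bounds for convex sets when $q$
and $d$ are fixed. We need $q$ of order $\log p$, constants independent of the dimension, and
small $\epsilon$. We do not try to optimize the constants.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} contains definitions and the sampling bound. Write
$\ln\frac hd=\ln\frac h{kd}+\ln k$. The examples for the first term are in Section~\ref{sec:few}.
Those for the second are in Section~\ref{sec:many}, which completes Theorem~\ref{thm:main}.
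Sections~\ref{sec:plane} and~\ref{sec:cluster} prove Theorems~\ref{thm:fixed} and~\ref{thm:body}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}
Families are finite, their members are non-empty convex sets, and repeated members are counted with
multiplicity. We write $[n]=\{1,\dots,n\}$ and $\ee_\phi=(\cos\phi,\sin\phi)$. Implied constants are
absolute.

\medskip
\noindent\textbf{$(k,h,\epsilon)$-family:} \emph{For real $h,\epsilon>0$, this is a family that is
$\epsilon$-far from $k$-pierceable, and in which every subfamily with at most $h$ members is
$k$-pierceable.}
\medskip

Such a family in $\real^d$ has more than $h$ members. It shows that $\beta_{k,d}(h')\leq1-\epsilon$ for
all $h'\leq h$. Piercing properties depend only on which subfamilies have a common point, so the
following standard fact lets us choose the shape of the members.

\begin{lemma}\label{lem:shape}
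Without changing which subfamilies have a common point, the members of a family can be replaced by
rational polytopes in the unit ball. They can also be replaced by smooth strictly convex bodies all of
whose non-empty intersections have interior points.
\end{lemma}
\begin{proof}
Choose a point in each non-empty intersection, and shrink each member to the convex hull of the chosen
points in it. By compactness, sufficiently small enlargements of these polytopes create no new
intersections. Take enlargements of the desired kind that contain the polytopes in their interiors,
and rescale.
\end{proof}

\subsection{Property Testing}
A set $S$ of $n$ points is $(k,A)$-clusterable exactly when the family $\{p-A:p\in S\}$ is $k$-pierceable.
We call $S$ $\epsilon$-far from clusterable if this family is $\epsilon$-far from $k$-pierceable. A
\emph{one-sided tester} queries entries of a list of $S$. It must always accept a clusterable input, and
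reject an $\epsilon$-far input with probability at least $2/3$. It cannot reject while the points it has read
are clusterable, because the unread points might lie in the same $k$ translates.

\subsection{Fractional Helly by sampling}
\begin{lemma}\label{lem:sample}
Let $\mathcal F$ be a family of $n\geq h>kd$ convex sets in $\real^d$ in which any $k$ points pierce at most
$\beta n$ members, where $\beta\leq1$. Then the fraction of its $h$-member subfamilies that are
$k$-pierceable is at most $(eh/d)^{kd}\beta^{h-kd}$.
\end{lemma}
\begin{proof}
We may assume that the members are compact. The lexicographic minimum of a non-empty intersection of
members is the lexicographic minimum of the intersection of at most $d$ of them. To see this, apply Helly's theorem
to these members and the convex set of all lexicographically smaller points.

Draw $h$ members in order, without replacement. If they are $k$-pierceable, they are pierced by the
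lexicographic minima belonging to some $k$ non-empty sets of at most $d$ positions each. There are at most
$(eh/d)^{kd}$ choices of these sets. Fix one and expose the members in its positions. This determines the $k$
points, which pierce the exposed members. The remaining members, at least $h-kd$ in number, are all pierced
with probability at most $\beta^{h-kd}$.
\end{proof}

For $k\geq2$ and $\beta=1-\epsilon$, the bound is below $1/3$ when $h$ is a large constant times
$\frac{kd}\epsilon\ln\frac k\epsilon$. So sampling $h$ points, and accepting if they are clusterable, is a
one-sided tester for every convex body.

\section{Limits of robust Helly for a few piercing points}\label{sec:few}

The first example forces the piercing points to encode a point of a grid. We bend the grid so that the points of
each line are in convex position. A convex set can then contain any chosen subset of them.

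\begin{lemma}\label{lem:base}
Let $(r,d)$ be $(2,3)$ or $(3,2)$. For every integer $N\geq64$ there is an $(r+1)$-pierceable
$(r,\Omega(N\ln N),\frac1{16N})$-family in $\real^d$.
\end{lemma}
\begin{proof}
\emph{The grid.} Let $M$ be the largest even integer with $4M^22^M\leq N$, and let $L=4M2^M$. Then
$M=\Omega(\ln N)$ and $ML\leq N$. Consider the grid $[L]\times[N]$ and the $2MN$ lines $v=au+b$ with integers
$a\in[M]$ and $-N<b\leq N$. Each grid point $p$ lies on exactly $M$ of them. Let $S_p$ be a uniformly random set of
$M/2$ of these lines, independently for each $p$.

Let $T$ be a set of at most $MN/8$ lines. At least half of the grid points lie on at most $M/4$ lines of $T$, and
each of those has $S_p\cap T=\emptyset$ with probability at least $2^{-M}$. The probability that none does is at most
$\exp(-2^{-M}NL/2)=e^{-2MN}$. There are at most $2^{2MN}$ sets $T$. So we can fix the $S_p$ such that
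\begin{equation}\label{eq:avoid}
\text{every set of at most $MN/8$ lines is disjoint from some $S_p$.}
\end{equation}

\emph{The clauses.} We use $r$ variables with values in $\real^2$: they are $x$, $y$ and, if $r=3$, also $z$. Their
\emph{domains} are $[1,L]\times[1,N^2]$, $[1,L]\times[1,N]$ and $\{(t,t):1\leq t\leq N\}$. A grid point $p=(u,v)$
gives the assignment
\[
x(p)=(u,v^2),\qquad y(p)=(u,v),\qquad z(p)=(v,v).
\]
Suppose that two coordinates $s$ and $t$ take the values $\sigma_1<\dots<\sigma_m$ and $\tau_1<\dots<\tau_m$ in
these assignments. To \emph{link} them is to impose the clauses
\[
(s\leq\sigma_i\ \text{ or }\ t\geq\tau_{i+1}),\qquad(t\leq\tau_i\ \text{ or }\ s\geq\sigma_{i+1})\qquad(1\leq i<m).
\]
Each pair $(\sigma_i,\tau_i)$ satisfies them, and within the domains no other pair does. Indeed, take the largest $i$
with $t\geq\tau_i$ and the smallest $j$ with $t\leq\tau_j$. Then $i\leq j$, and the clauses give
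$\sigma_j\leq s\leq\sigma_i$.

Link $x_1$ with $y_1$. If $r=2$, link $x_2$ with $y_2$. If $r=3$, link $x_2$ with $z_1$, and $y_2$ with $z_2$. Within
the domains, the links are satisfied exactly by the assignments of grid points.

For a line $\lambda:v=au+b$, let $R_\lambda$ be the region $x_2\geq\max(0,ax_1+b)^2$ with the points $x(p)$ such that
$\lambda\in S_p$ removed. These are extreme points of the region, so $R_\lambda$ is convex. Impose the \emph{line clause}
\[
x\in R_\lambda\quad\text{or}\quad y_2<ay_1+b.
\]
The assignment of $p$ violates it exactly when $\lambda\in S_p$. Note also that $x^*=(1,4N^2)$ lies in every $R_\lambda$.

\emph{The convex sets.} Each clause consists of two convex conditions on different variables. Shrink each
condition to the polytope, possibly empty, spanned by those of the points $x(p),x^*$ (respectively $y(p)$, or
$z(p)$) that satisfy it. We shall map the plane of each variable affinely into $\real^d$. The \emph{set of a clause} is the convex
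hull of the images of its two polytopes. We need the domains to have disjoint images, and we need the following.
\begin{itemize}
\item[$(*)$] For each point $w$ in the image of a domain, some value in that domain satisfies, by itself, all
clauses whose sets contain $w$.
\end{itemize}
In $\real^3$ the maps $x\mapsto(x,0)$ and $y\mapsto(y,1)$ clearly have these properties.

In $\real^2$ take a triangle $o_xo_yo_z$ and a small $\delta>0$. Map a variable $\xi$ to $o_\xi+\delta T_\xi\xi$, where
the matrices have the columns
\[
T_x=[o_z-o_x,\ o_y-o_x],\quad T_y=[o_z-o_y,\ o_y-o_x],\quad T_z=[o_y-o_z,\ o_x-o_z].
\]
With this choice, in every clause on variables $\xi$ and $\zeta$, the original condition on $\xi$ is preserved by
moving in the direction $g=T_\xi^{-1}(o_\zeta-o_\xi)$. For a link, $g$ does not change the linked coordinate. For a line
clause, $g$ increases $x_2$ or decreases $y_2$.

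Suppose that $(*)$ fails for a sequence $\delta\to0$. Passing to a subsequence, it fails for the same variable $\xi$ and
the same collection of clauses, at the images of values $\xi_\delta\to\xi_0$. Each of these clauses involves $\xi$, since
otherwise its set stays close to the opposite side of the triangle. In a convex combination representing the image of
$\xi_\delta$, the polytope of the other variable has weight $O(\delta)$. Hence $\xi_\delta$ is within $O(\delta)$ of
$\Pi+\real_{\geq0}g$, where $\Pi$ is the polytope of $\xi$ in the clause. This set is closed and satisfies the original
condition. So $\xi_0$ satisfies all clauses in the collection, a contradiction.

\emph{The family.} Take the set of each line clause once. Take the set of each link clause, and the image of each domain,
$M$ times. This gives at most $8MN$ members. By~\eqref{eq:avoid}, any at most $MN/8$ of them are pierced by the assignment of
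some grid point. Any such assignment together with $x^*$ pierces all members.

Now take any $r$ points. If they miss the image of a domain, they miss $M$ members. Otherwise each image contains
exactly one of them, and $(*)$ gives an assignment satisfying every clause whose set is pierced. It violates
a link clause or $M/2$ line clauses. So at least $M/2$ members are missed.
\end{proof}

Independent copies of an example do not enlarge its witnesses, because a witness may stay inside one copy. We
therefore let the piercing points dispose of a constant fraction of the copies.

\begin{lemma}\label{lem:amplify}
\begin{itemize}
\item[(a)] A $3$-pierceable $(2,h,\epsilon)$-family in $\real^3$ yields a $3$-pierceable
$(2,hd/28,\epsilon/2)$-family in $\real^d$, for every $d\geq3$.
\item[(b)] For $r\in\{2,3\}$, an $(r+1)$-pierceable $(r,h,\epsilon)$-family yields a
$(k,kh/16,\epsilon/32)$-family in the same space, for every $k\geq r$.
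\end{itemize}
\end{lemma}
\begin{proof}
We may assume that the members are compact.

(a) We may also assume $d\geq4$. Let $D=\lfloor d/4\rfloor\geq d/7$. Work inside the convex set of all
$(x_j,s_j)_{j\in[D]}$ with $x_j\in\real^3$, $0\leq s_j\leq1$ and $\sum_js_j\leq D/4$. For each $j$ and each old member $C$,
take the convex subset given by $x_j\in(1-s_j)C$. Three points with all $s_j=0$ pierce this family.

Given two points, at least $D/2$ indices $j$ have $s_j<1$ for both. For each such $j$, an $\epsilon$ fraction of the
members with index $j$ is missed. Given at most $hD/4$ members, at most $D/4$ indices occur more than $h$ times. Put
$(x_j,s_j)=(0,1)$ in both points for these indices. For every other index put $s_j=0$ and use a piercing pair of the old
members.

(b) Let $g=\lfloor\frac{k+1}{r+1}\rfloor\geq k/8$, $f=\lceil g/2\rceil$ and $i=k+f-(r+1)g$. Then $0\leq i\leq3g$. Place far
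apart $g$ translates of the family and $i$ single points. Repeat each single point so that all $g+i$ components have equally many
members.

Among at most $gh/2$ members, at most $g-f$ translates are represented more than $h$ times. So $rg+(g-f)+i=k$ points pierce
them. On the other hand, give each translate the demand $r+1$ and each single point the demand $1$. The total demand is
$k+f$. For any $k$ points, at least $f/4\geq g/8$ of the at most $4g$ components receive fewer points than they demand. An
$\epsilon$ fraction of each such component is missed.
\end{proof}

\begin{theorem}\label{thm:few}
Let $k,d\geq2$ with $(k,d)\neq(2,2)$, and let $\rho=h/(kd)\geq2$. Then $1-\beta_{k,d}(h)=\Omega((\ln\rho)/\rho)$.
\end{theorem}
\begin{proof}
Use Lemmas~\ref{lem:base} and~\ref{lem:amplify}, with $r=2$ if $d\geq3$ and with $r=3$ if $d=2$. They give a
$(k,\Omega(kdN\ln N),\Omega(1/N))$-family for each $N\geq64$. Let $N$ be a sufficiently large constant times
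$\rho/\ln\rho$, rounded up.
\end{proof}

\section{Limits of robust Helly for many piercing points}\label{sec:many}

\subsection{From lines to convex sets}
A \emph{bundle system} consists of a finite set $V$ of lines $v=au+b$ with positive integers $a,b$, a finite set $P$ of
points with positive coordinates, and a \emph{bundle} $E_p\subseteq V$ for each $p\in P$. The bundle may be \emph{any} subset
of the lines through $p$. We always make every single line a bundle, by adding to $P$ a point on it with irrational abscissa.
The \emph{bundles of $[J]\times V$} are the sets $\{j\}\times E_p$.

The next lemma turns covering by bundles into piercing. The freedom to discard incidences is what allows us to use random
set systems.

\begin{lemma}\label{lem:realize}
Take a bundle system and integers $J\geq1$, $k\geq|V|$ and $d\geq3$. Put $K=k\lfloor d/3\rfloor\geq kd/5$. There is a family
in $\real^d$, indexed by $[J]\times V$, such that
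\begin{itemize}
\item[(a)] every subfamily covered by $K$ bundles is $k$-pierceable;
\item[(b)] every $k$-pierceable subfamily is covered by $K$ bundles, apart from at most $12K$ members.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a transcendental $\tau>0$. Put
\[
\Phi(u,v)=(u,\ u^2,\ (v+\tau)^2),\qquad C_\lambda=\conv\{\Phi(p):\lambda\in E_p\}\subset\real^3.
\]
If $\lambda$ is the line $v=au+b$, every point $(X,Y,Z)$ of $C_\lambda$ has $X>0$ and $Y\geq X^2$, and lies in the plane
\begin{equation}\label{eq:plane}
Z=a^2Y+2a(b+\tau)X+(b+\tau)^2=(aX+b+\tau)^2+a^2(Y-X^2).
\end{equation}
The only points of $C_\lambda$ with $Y=X^2$ are its generating points. As $\Phi$ is injective on $P$, we get
$\Phi(p)\in C_\lambda$ if and only if $\lambda\in E_p$.

We claim that a point $(X,Y,Z)\notin\Phi(P)$ lies in at most four of the $C_\lambda$. Suppose that it lies in five, with
parameters $(a_i,b_i)$. Then $Y>X^2$. By~\eqref{eq:plane}, $a_i$ determines $b_i$, so the $a_i$ are distinct. Also
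by~\eqref{eq:plane}, the $5\times4$ matrix with rows
\[
(1,\quad a_i^2,\quad a_i+\eta a_ib_i,\quad 2b_i+\eta b_i^2)
\]
has dependent columns at $\eta=1/\tau$. Its $4\times4$ minors are integer polynomials in $\eta$, so they vanish identically.
Setting $\eta=0$ shows that $b_i=g(a_i)$ for a polynomial $g$ of degree at most two. Then
$(aX+g(a)+\tau)^2+a^2(Y-X^2)-Z$ is a polynomial in $a$ of degree at most four with five roots. But it tends to infinity with
$a$. This proves the claim.

Let $D=\lfloor d/3\rfloor$, and identify $\real^{3D}\subseteq\real^d$ with the polynomial maps $f:\real\to\real^3$ of degree
less than $D$. Choose $w_1,\dots,w_J\in\real^3$, and let the member with index $(j,\lambda)$ be
$\{f:f(j)-w_j\in C_\lambda\}$. For almost every choice of the $w_j$, every $f$ has the following two properties:
\begin{itemize}
\item $f(j)-w_j\in\Phi(P)$ for at most $D$ indices $j$;
\item $f(j)-w_j$ lies in one of the planes~\eqref{eq:plane} for at most $3D$ indices $j$.
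\end{itemize}
Indeed, a violation solves one of finitely many systems of more than $3D$ linear equations in $3D$ unknowns. The right-hand
side of each system is a surjective affine function of $(w_1,\dots,w_J)$, so it is solvable only on a null set. The two
properties and the claim give (b).

For (a), take an inclusion-minimal cover with at most $K$ bundles. It has at most $|V|\leq k$ bundles for each $j$. Sort
them by $j$ and deal them cyclically into $k$ groups. Each group gets at most $D$ bundles, with distinct $j$. By
interpolation, one $f$ has $f(j)=\Phi(p)+w_j$ for all bundles $\{j\}\times E_p$ of the group.
\end{proof}

\subsection{Random bundles}
Throughout this subsection $\ell\geq4$ is a power of two, $Q$ is a positive integer, and
\[
\mu=8Q\ell^2,\qquad L=\mu(8Q)^{2\ell}.
\]
Since $\ell^6\leq8^\ell$, we have $\mu^2L\leq(8Q)^{4\ell}$. The points and lines will form the lopsided grid of
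Elekes~\cite{Ele}.

\begin{lemma}\label{lem:bundles}
Let $N\geq1$, let $V$ be a set of lines, and let $P$ be a set of at most $2NL$ points. Suppose that each line contains $L$ of the
points, and each point lies on at most $\mu$ of the lines. Then we can choose bundles $E_p$ of size at most $\ell$ such that every
$T\subseteq V$ is covered by at most $|T|/\ell+32\ell N$ bundles, single lines included.
\end{lemma}
\begin{proof}
Let $E_p$ consist of $\ell$ independent uniform draws from the lines through $p$, if there are any. Fix
$t\in\{\ell,\ell/2,\dots,1\}$ and a set $T$ of at least $8t^2N$ lines. It has at least $8t^2NL$ incidences with $P$. Hence at
least $4t^2NL/\mu$ points lie on $2t^2$ or more of its lines. At such a point, the first $t$ draws are distinct lines of $T$
with probability at least $(t^2/\mu)^t$. We have $\mu/t^2=8Q(\ell/t)^2\leq(8Q)^{\ell/t}$. So the probability that no bundle
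contains $t$ lines of $T$ is at most
\[
\exp\left(-4NL(t^2/\mu)^{t+1}\right)\leq\exp\left(-4NL(8Q)^{-2\ell}\right)=e^{-4\mu N}.
\]
Double counting gives $|V|\leq2\mu N$, so there are at most $\ell\,2^{2\mu N}$ pairs $(t,T)$. Fix bundles that succeed for all
of them.

Now cover a given $T$ in phases $t=\ell,\ell/2,\dots,1$. Phase $t$ takes bundles with at least $t$ uncovered lines, for as
long as at least $8t^2N$ lines of $T$ are uncovered. The first phase takes at most $|T|/\ell$ bundles. A later phase starts
with fewer than $32t^2N$ lines, and so takes at most $32tN$. Fewer than $8N$ lines remain at the end, and we cover them singly.
\end{proof}

This already gives examples in which $k$ points miss almost everything.

\begin{lemma}\label{lem:large}
If $Q>64$, $k\geq(8Q)^{4\ell}$ and $d\geq3$, there is a $(k,kd\ell/10,1-64/Q)$-family in $\real^d$.
\end{lemma}
\begin{proof}
Let $N=\mu L$ and $P=[L]\times[2N]$, and let $V$ consist of the lines with $a\in[\mu]$ and $b\in[N]$. Then $|V|=\mu^2L\leq k$.
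Apply Lemma~\ref{lem:bundles}, and then Lemma~\ref{lem:realize} with $J=\lfloor K/(64\ell N)\rfloor$. Here $J\geq1$, because
$K\geq|V|=\mu N$.

Any at most $K\ell/2$ members are covered by at most $K/2+32\ell NJ\leq K$ bundles. The family has $J\mu N\geq KQ\ell/16$
members, and $k$ points pierce at most $K\ell+12K\leq4K\ell$ of them.
\end{proof}

It remains to multiply the size of a witness by a factor $q$, at the cost of a factor $q$ in $\epsilon$. We colour the lines
with $q$ colours and add large bundles that cover all colours but one. A small subfamily has a rare colour, which the small
bundles can then cover.

\begin{lemma}\label{lem:small}
If $q$ is an integer with $2\leq q\leq e^\ell$, $k\geq e^{70\ell}$ and $d\geq3$, there is a
$(k,kdq\ell/65,\frac1{200q})$-family in $\real^d$.
\end{lemma}
\begin{proof}
Set $Q=10^6$ and
\begin{gather*}
g=400\ell,\qquad m=10^4q\ell,\qquad M=gm=q\mu/2,\\
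W=q(g+L),\qquad N=10MW,\qquad\kappa=gN.
\end{gather*}
Let $P=[W]\times[1.1N]$, and let $V$ consist of the lines with $a\in[M]$ and $b\in[N]$. Every line contains one point of each of
the $W$ columns of $P$, and
\[
|V|=m\kappa=10M^2W\leq5q^3\mu^2L\leq e^{70\ell}\leq k.
\]
Divide the slopes, and with them the lines, into $g$ groups of $m$ slopes each. Give each line an independent uniform colour
from $[q]$. Allot to each colour $g$ \emph{main} columns, one for each group, and $L$ \emph{auxiliary} columns. For $p$ in the
main column of colour $i$ and group $\gamma$, let $E_p$ consist of the lines of group $\gamma$ through $p$ whose colour is
\emph{not} $i$. We claim that some colouring has both of the following properties.
\begin{itemize}
\item[(i)] No point of $P$ lies on more than $\mu$ lines of one colour.
\item[(ii)] Any set of at most $1.5\kappa$ main bundles leaves at least $1250\kappa\ell$ lines uncovered.
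\end{itemize}
In (i), each count is binomial with mean at most $\mu/2$. It exceeds $\mu$ with probability at most $e^{-\mu/6}$, by
Chernoff's bound. There are only $q|P|\leq|V|^2\leq e^{140\ell}$ counts.

For (ii), fix at most $1.5\kappa$ points in main columns. Say that a line \emph{meets} such a point if it passes through it and
belongs to the group of its column. Each point meets at most $m$ lines, so at least $m\kappa/4$ lines meet at most one of the
points. Each of these lines is uncovered with probability at least $1/q$, independently. The expected number of them that are uncovered is
at least $2500\kappa\ell$, so (ii) fails for these points with probability at most $e^{-300\kappa\ell}$. The main columns have
$1.1q\kappa$ points, so there are at most $(eq)^{1.5\kappa}\leq e^{3\kappa\ell}$ choices. This proves the claim.

Fix such a colouring. For each colour, use (i) to apply Lemma~\ref{lem:bundles} to its lines and its auxiliary columns. This
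completes the bundle system. Given $T\subseteq V$, choose a colour that occurs at most $|T|/q$ times in $T$. Its $1.1\kappa$ main
bundles cover all lines of the other colours. Since $32\ell N\leq0.1\kappa$, the set $T$ is covered by at most
$1.2\kappa+|T|/(q\ell)$ bundles.

Apply Lemma~\ref{lem:realize} with $J=\lfloor K/(1.3\kappa)\rfloor$. As $K\geq m\kappa$, we have $J\geq13$, and hence
$K\leq1.4J\kappa$. Any at most $Kq\ell/13$ members are covered by at most $1.2J\kappa+K/13\leq K$ bundles, and so are $k$-pierceable.

Conversely, take any $K$ bundles. At least $J/15$ indices $j$ receive at most $1.5\kappa$ of them. Bundles other than main ones have
size at most $\ell$. So by (ii), each such $j$ has at least $1200\kappa\ell$ uncovered lines. Thus any $k$ points miss at least
$80J\kappa\ell-12K\geq70J\kappa\ell$ of the $Jm\kappa$ members. This is a fraction greater than $\frac1{200q}$.
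\end{proof}

\subsection{Fractional Helly for more than one piercing}
\begin{proof}[ of Theorem~\ref{thm:main}]
The upper bound on $\ln(1/\beta)$ follows from Lemma~\ref{lem:sample}, since $h-kd\geq h/2$ and $h/d\geq4$.

For the lower bound, let $\rho=h/(kd)\geq2$. It suffices to bound $\ln(1/\beta)$ below by a constant multiple of each of
\[
\frac{\ln(1/\alpha)}h,\qquad\frac{\ln\rho}\rho,\qquad\frac{\ln k}\rho.
\]
For the first, assume $\alpha<1$. Take $n$ single points, of which a fraction slightly above $\alpha^{1/h}$ coincide and the
rest are distinct. Letting $n\to\infty$ gives $\beta\leq\alpha^{1/h}$. For the other two we may take $\alpha=1$, since
$\beta_{k,d}(h,\alpha)\leq\beta_{k,d}(h)$. The second is then Theorem~\ref{thm:few}.

The third follows from the second if $k<e^{280}$. Otherwise let $\ell_0\geq4$ be the largest power of two with
$e^{70\ell_0}\leq k$, so that $\ln k<140\ell_0$. One of three cases applies.
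\begin{itemize}
\item If $65\rho>e^{\ell_0}$, then $\ln k=O(\ln\rho)$, and the second bound again suffices.
\item If $65\rho\leq e^{\ell_0}$ and $\ell_0<10\rho$, use Lemma~\ref{lem:small} with $\ell=\ell_0$ and
$q=\lceil65\rho/\ell_0\rceil$. Here $7\leq q\leq75\rho/\ell_0\leq e^{\ell_0}$, and we get $1-\beta=\Omega(\ell_0/\rho)$.
\item If $10\rho\leq\ell_0$, let $\ell\leq\ell_0$ be the power of two in $[10\rho,20\rho)$, and put $x=k^{1/(4\ell)}\geq e^{17}$.
Lemma~\ref{lem:large} with $Q=\lfloor x/8\rfloor$ gives $\beta\leq64/Q\leq x^{-1/2}\leq k^{-1/(160\rho)}$.
\end{itemize}
In each case $\ln(1/\beta)=\Omega((\ln k)/\rho)$.
\end{proof}

\begin{corollary}\label{cor:witness}
For $k\geq2$, $d\geq3$ and $\epsilon$ below an absolute constant, there is a
$(k,\Omega(\frac{kd}\epsilon\ln\frac k\epsilon),\epsilon)$-family in $\real^d$.
\end{corollary}
\begin{proof}
Let $c$ be the lower constant in Theorem~\ref{thm:main}, and let
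$h=\lfloor\frac c2\cdot\frac{kd}\epsilon\ln\frac k\epsilon\rfloor$. For small $\epsilon$ we have $h\geq kd/\epsilon\geq2kd$.
Hence $\beta_{k,d}(h)\leq e^{-2\epsilon}<1-\epsilon$.
\end{proof}

\section{Robust Helly for two piercing in the plane}\label{sec:plane}

We now improve on random sampling when $k=d=2$. By Lemma~\ref{lem:shape}, we assume in the next two results that all members are
smooth and strictly convex, and that non-empty intersections have interior points.

Call an ordered pair $(x,y)$ of distinct points \emph{taut} for a family if it pierces the family, $x$ is the point nearest to $y$
in the intersection of the members missing $y$, and $y$ is the point nearest to $x$ in the intersection of the members missing $x$.
An intersection of no members is the whole plane. If a family is $2$-pierceable and has no common point, its piercing pairs form a
compact set, and a pair of minimum length is taut.

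\begin{lemma}\label{lem:taut}
A family of $m$ such planar bodies has at most $54m$ taut pairs.
\end{lemma}
\begin{proof}
Let $\theta$ denote the direction of $y-x$. It is enough to show that at most $8m+1$ taut pairs have $\theta\in[0,\pi/3]$. In a taut
pair either point determines the other, so distinct pairs differ in both points.

The normal cone of an intersection with interior points is the sum of the normal cones of the members. So there are members $A,B$
missing $y$, with $x$ on their boundaries, whose outer normals $\ee_a,\ee_b$ at $x$ satisfy
\[
a\leq\theta\leq b,\qquad b-a<\pi.
\]
We allow $A=B$. Likewise there are members $A^*,B^*$ missing $x$ with outer normals $-\ee_{a^*},-\ee_{b^*}$ at $y$, where $a^*,b^*$
satisfy the same inequalities. Fix these four \emph{defining members} and four \emph{angles} for each pair. The four roles are
exchanged by the symmetry $(x,y)\mapsto(-y,-x)$ and by the reflection $\phi\mapsto\pi/3-\phi$ of directions.

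We use two facts about distinct taut pairs, indexed by $1$ and $2$.
\begin{itemize}
\item[(F1)] If a member has outer normal $\ee_\phi$ at $x_1$ and $|\phi-\theta_2|<\pi/2$, then $\langle x_2-x_1,\ee_\phi\rangle<0$.
\item[(F2)] If $B_1=B_2$ and $|a_1-\theta_2|<\pi/2$, then $b_2\notin[a_1,b_1]$.
\end{itemize}
If the member in (F1) contains $x_2$, the claim is strict convexity. Otherwise it contains $y_2$, and
$\langle x_2,\ee_\phi\rangle<\langle y_2,\ee_\phi\rangle\leq\langle x_1,\ee_\phi\rangle$. In (F2), the vector $x_2-x_1$ has negative inner
product with $\ee_{a_1}$ by (F1), and with $\ee_{b_1}$ because $x_2\in B_1$. So it has negative inner product with $\ee_\phi$ for all
$\phi\in[a_1,b_1]$. Its inner product with $\ee_{b_2}$ is positive, because $x_1\in B_2$.

Call a pair \emph{wide} if one of its angles differs from $\theta$ by at least $\pi/2$, and \emph{narrow} otherwise. Suppose that two
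pairs with $b\geq\theta+\pi/2$ have the same $B$. Number them so that $b_2\leq b_1$. Then
\[
\theta_2-\pi/2\leq b_2-\pi\leq b_1-\pi<a_1\leq\pi/3<\theta_2+\pi/2\leq b_2,
\]
which contradicts (F2). By symmetry, at most $4m$ pairs are wide.

Sort the narrow pairs by $\theta$, breaking ties arbitrarily. Suppose that all four angles of pair $1$ differ from $\theta_2$ by less
than $\pi/2$. Then (F1) and its analogue at $y_1$ give
\[
\langle x_2-x_1,\ee_{\theta_1}\rangle<0<\langle y_2-y_1,\ee_{\theta_1}\rangle,
\]
so pair $2$ is strictly longer than pair $1$. Of two consecutive narrow pairs, one therefore has an angle that differs by at least
$\pi/2$ from the direction of the other. By narrowness, either the later pair has $b$ or $b^*$ at least $\theta^-+\pi/2$, or the earlier
pair has $a$ or $a^*$ at most $\theta^+-\pi/2$. Here $\theta^-$ and $\theta^+$ denote the directions of a pair's predecessor and successor.

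Suppose that two narrow pairs with $b\geq\theta^-+\pi/2$ have the same $B$, and let pair $2$ be the earlier one. Then
\[
\theta_2-\pi/2\leq\theta_1-\pi/2<a_1<\pi/2\leq b_2<\theta_2+\pi/2\leq\theta_1^-+\pi/2\leq b_1,
\]
which again contradicts (F2). By symmetry, each of the four possibilities occurs at most $m$ times. So at most $4m+1$ pairs are narrow.
\end{proof}

To pass from this count to a small witness, we use the Clarkson--Shor argument~\cite{ClS} and repeated halving, in the manner of
Varadarajan~\cite{Var}.

\begin{theorem}\label{thm:plane}
Every family of convex sets in the plane that is $\epsilon$-far from $2$-pierceable has a subfamily of size $O(1/\epsilon)$ that is
not $2$-pierceable.
\end{theorem}
\begin{proof}
Let $\mathcal F$ have $n$ members, and suppose that any two points miss at least $\Delta\geq\Delta_0$ of them, where $\Delta_0$ is a large
constant. We find a subfamily $\mathcal F'$ with at most $\frac n2(1+8/\Delta)$ members, of which any two points miss at least
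$\Delta'=\frac\Delta2(1-\Delta^{-1/3})$.

A \emph{candidate} is a pair that is taut for some subfamily of $\mathcal F$. Its \emph{level} is the number $j\geq\Delta$ of members of
$\mathcal F$ that it misses. A candidate is taut for every subfamily that it pierces and that contains its defining members. If we keep each
member with probability $1/(j+1)$, a given candidate of level $j$ is therefore taut with probability at least $(j+1)^{-4}/e$. By
Lemma~\ref{lem:taut}, there are at most $54en(j+1)^3$ candidates of level $j$.

Now keep each member with probability $1/2$. Call a candidate \emph{bad} if it misses fewer than $\Delta'$ kept members. By Hoeffding's
inequality, this has probability at most $\exp(-j^{1/3}/2)$ at level $j$. For each bad candidate, restore all members that it misses. The
expected number restored is at most
\[
\sum_{j\geq\Delta}54en(j+1)^4\exp(-j^{1/3}/2)\leq n/\Delta.
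\]
Finally, use Helly's theorem to add at most $3\leq3n/\Delta$ members with no common point. Some outcome $\mathcal F'$ has the required size.

A largest $2$-pierceable subfamily of $\mathcal F'$ has no common point, since otherwise it would be proper and could be extended. So it has
a taut pair. This pair is a candidate, and hence misses at least $\Delta'$ members of $\mathcal F'$. Thus $\mathcal F'$ is as required.

Start with $\Delta=\epsilon n$, and repeat this step until $0<\Delta<\Delta_0$. Each step multiplies $n/\Delta$ by at most $1+O(\Delta^{-1/3})$
and at least halves $\Delta$, so the product of these factors is bounded. The last family has $O(1/\epsilon)$ members and is not $2$-pierceable.
\end{proof}

\begin{proof}[ of Theorem~\ref{thm:fixed}]
For $(k,d)\neq(2,2)$, combine Lemma~\ref{lem:sample} with Theorem~\ref{thm:few}. For $k=d=2$, Theorem~\ref{thm:plane} gives
$1-\beta_{2,2}(h)=O(1/h)$.

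The reverse bound is a finite form of Kahn's example~\cite{CPRS}. Let $n=2q+1$. For $i\in[n]$, take the cap of the unit disc given by
$\langle p,\ee_{2\pi i/n}\rangle\geq\cos(\pi(q-1)/n)$. Any $q$ cyclically consecutive caps have a common point, and no point lies in more than
$q$ caps. So this is a $(2,2q,1/n)$-family.
\end{proof}

\section{Application in Cluster Testing}\label{sec:cluster}

We realize the examples as sections of translates of one body. Encoding many sets in the sections of a single convex body is an idea used
by Nasz\'odi and Taschuk~\cite{NT}. Here we must also ensure that a piercing point gains little by leaving the section.

\begin{lemma}\label{lem:universal}
For every $d\geq4$ there is a symmetric convex body $A_d\subset\real^d$ with the following property. Suppose that $k\geq2$ and
$9k^2\leq\exp(\lfloor d/4\rfloor/400)$, and that there is a $(k,h,\epsilon)$-family in $\real^{\lfloor d/2\rfloor}$. Then there are arbitrarily
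large $(k,h,(1-\frac1k)\epsilon)$-families of distinct translates of $A_d$.
\end{lemma}
\begin{proof}
Let $s=\lfloor d/4\rfloor$ and $t=\lfloor e^{s/400}\rfloor$. Hoeffding's inequality for random sign vectors gives unit vectors
$v_1,\dots,v_t\in\real^s$ with $|\langle v_i,v_j\rangle|\leq0.1$ for $i\neq j$. Let $H_i=v_i\otimes\real^2\subseteq\real^{2s}$. Let $U$ be the convex
hull of the unit discs of these planes, and let $H$ be their linear span. Put $u_{i,m}=v_i\otimes\ee_{1/m}$ for $m=1,2,\dots,\infty$, where
$1/\infty=0$. The vectors $\pm u_{i,m}$ are distinct. They have unit length, so they are extreme points of $U$.

Let $B$ be the unit ball of $\real^{\lfloor d/2\rfloor}$. Let $P_1,P_2,\dots$ list every rational polytope in $B$ infinitely often, and put $P_\infty=B$.
Define
\[
A=\conv\Big((B\times\tfrac12U)\ \cup\ \bigcup_{i,m}\pm(P_m\times\{u_{i,m}\})\Big).
\]
The generating set is compact, so $A$ is a symmetric convex body in $\real^{\lfloor d/2\rfloor}\times H$. Let $A_d$ be its product with a centred
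cube of the remaining dimension. That factor does not affect intersections of the translates below, and we ignore it.

Give the translate $A_{i,m}=A-(0,u_{i,m})$ the colour $i$. The body $A$ projects into $U$, and $u_{i,m}$ is extreme there. Hence $(x,0)\in A_{i,m}$ if and
only if $x\in P_m$.

We claim that a point $(x,w)$ with $w\neq0$ lies in translates of at most nine colours. If it lies in $A_{i,m}$, then $w+u_{i,m}=\sum_jz_j$ with
$z_j\in H_j$ and $\sum_j|z_j|\leq1$. So
\[
\varrho:=|z_i-u_{i,m}|\geq1-|z_i|\geq\sum_{j\neq i}|z_j|,\qquad0<|w|\leq2\varrho.
\]
The unit vector $f_i=(z_i-u_{i,m})/\varrho\in H_i$ therefore satisfies $\langle w,f_i\rangle\geq0.9\varrho\geq0.45|w|$. If this happens for $\nu$ colours,
then $0.45\nu\leq|\sum f_i|\leq\sqrt{\nu+0.1\nu^2}$. This gives $\nu\leq9$.

By Lemma~\ref{lem:shape}, we may take the given family to be $(P_m)_{m\in I}$. By repeating all its members equally often, we can make $I$ as large as we
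like. Consider all $A_{i,m}$ with $i\in[t]$ and $m\in I$. Any at most $h$ of them are pierced by $k$ points with $w=0$. Given any $k$ points, those with
$w\neq0$ touch at most $9k\leq t/k$ colours. An $\epsilon$ fraction of every other colour is missed.
\end{proof}

\begin{proof}[ of Theorem~\ref{thm:body}]
Choose $c_0$ so that $d\geq c_0\ln k$ implies $d\geq6$ and the inequality in Lemma~\ref{lem:universal}. Let $h\geq2kd$, and put
$\lambda=c\,\frac{kd}h\ln\frac hd$ for a small absolute constant $0<c\leq1$. As $h/d\geq2k$, we have $\lambda\leq\frac12\ln(2k)\leq\ln k$.

Theorem~\ref{thm:main} gives a $(k,h,1-e^{-\lambda})$-family in $\real^{\lfloor d/2\rfloor}$. In the resulting family of translates, $k$ points pierce a fraction
at most
\[
\tfrac1k+\left(1-\tfrac1k\right)e^{-\lambda}\leq e^{-\lambda/3}.
\]
This inequality holds at $\lambda=0$ and at $\lambda=\ln k$. It holds in between because the logarithm of the left side is convex in $\lambda$.

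The term $\ln(1/\alpha)/h$ is obtained as before, with coinciding and disjoint translates in place of single points. Lemma~\ref{lem:sample} gives the matching
bound. This proves the first assertion.

The calculation in Corollary~\ref{cor:witness} now gives arbitrarily large $(k,\Omega(\frac{kd}\epsilon\ln\frac k\epsilon),\epsilon)$-families of distinct
translates. Their centres form the required point sets. By Section~\ref{sec:prelim}, a one-sided tester must read a subset that is not clusterable, and
sampling attains the bound.
\end{proof}

The first assertion does need $d=\Omega(\ln k)$, as a greedy argument like that of~\cite{CPRS} shows. Suppose that $A$ is symmetric and every $k+1$ points of
$S$ are $(k,A)$-clusterable. A maximal subset with pairwise distances above $2$ in the norm of $A$ has at most $k$ points. So $S$ is covered by $k$ translates
of $2A$, and hence by $5^dk$ translates of $A$. Some $k$ of these cover a $5^{-d}$ fraction of $S$, whereas Theorem~\ref{thm:main} gives $k^{-\Theta(1)}$ at
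$h=2kd$ and $\alpha=1$.

\section{Conclusion and Open Problems}
We determined the fractional Helly function for $k$-piercing up to an absolute constant in the exponent, for $k\geq2$, $d\geq3$ and $h\geq2kd$. For small
$\epsilon$, the smallest witness in the worst case is then as large as a random one. For fixed $k,d\geq2$, the only case in which a careful choice saves more
than a constant factor is that of two points in the plane.

Three questions remain. In the plane, Lemma~\ref{lem:sample} and Theorem~\ref{thm:few} match for $\alpha=1$, $k\geq3$ and $h\geq2k^2$, but we do not know the right dependence
on $k$ for smaller $h$. We have not determined $\beta_{k,d}(h)$ when $h$ is close to $kd$, which includes $h=k(d+1)$ for large $d$. Finally, Theorem~\ref{thm:body}
concerns one-sided error, and we do not know whether two-sided testers can do better for every convex body.

\end{document}
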